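# Approximability Of The PAC-Bayes Bound For Maximum Entropy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shawe-Taylor and Hardoon bound the error of a linear classifier through the entropy of its weights and a vote of $T$ sampled features. We determine how closely an efficient algorithm can approach the minimum of this bound, for odd $T\ge7$. A convex programme comes within a factor $O(\sqrt{T/\ln T})$. Unless $k$-Clique has a randomised fixed-parameter algorithm, no computable factor $o(\sqrt{T/\ln T})$ is achievable, even if the running time may depend on $T$ through any computable function. This remains true if the algorithm need only return a linear classifier whose training error is within that factor of the best bound. Under the same assumption, the factor $O(1/\gamma)$ given by the hinge loss is optimal for proper agnostic learning with 1-norm margin $\gamma$.

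## 1 INTRODUCTION

A generalisation bound that can be computed from the training set suggests a learning algorithm, namely to minimise it. Shawe-Taylor and Hardoon (2009) follow this route for maximum entropy classification. Their bound samples $T$ features according to the weights and takes a majority vote, a device also used by Langford et al. (2001). It has since become one of the standard bounds for majority votes (Lacasse et al., 2010; Bastian et al., 2026). Its empirical term is not convex, and their algorithm replaces it with a hinge loss. We ask how much of the bound any efficient algorithm can realise.

The question is tied to agnostic learning with margin $\gamma$, where the hinge loss gives error at most $O(1/\gamma)$ times the best margin error. This order is known to be optimal among convex surrogates (Ben-David et al., 2012), and nearly so among kernel methods for Euclidean margins (Daniely et al., 2014). Such results concern restricted families of algorithms. For Euclidean margins a factor $o(1/\gamma)$ is in fact achievable with nonlinear predictors (Birnbaum & Shalev-Shwartz, 2012).

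The lower bounds that we know for arbitrary proper learners are much weaker in terms of $\gamma$. The closest are due to Diakonikolas et al. (2019, 2020). The first paper excludes a factor $(1/\gamma)^{1/\mathrm{polyloglog}(1/\gamma)}$ for Euclidean margins. The second treats the 1-norm margins considered here and, under Gap-ETH, nearly determines the time needed for a constant factor. Hardness results for general halfspaces (Arora et al., 1997; Feldman et al., 2009; Guruswami & Raghavendra, 2009; Daniely, 2016) do not give a factor linear in $1/\gamma$.

The difficulty is that the usual ways of amplifying a gap also lengthen the witness, and so shrink its margin faster than the gap grows. We avoid this by encoding a clique in a hash tree described by local distributions. The intended solution has a number of nonzero weights that depends only on the size of the clique. Yet any solution with at most $q$ atoms in each local distribution reveals a clique, and $q$ can be made as large as we please. The gap and the inverse margin then both grow linearly in $q$.

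Our lower bounds are conditional on standard complexity assumptions, and they apply to algorithms that output a linear classifier. They do not question the validity of the PAC-Bayes bound. They show that its use as a training objective costs a worst-case factor of order $\sqrt{T/\ln T}$.

Section 2 recalls the bound and proves the hardness results. Section 3 gives a convex programme that matches them and compares it with the original one.

## 2 HARDNESS ANALYSIS

Let $S=\{(\mathbf x_i,y_i)\}_{i=1}^m$ be a sample in $[-1,1]^N\times\{-1,+1\}$. Write $\mathrm{err}_S(\mathbf w)$ for the fraction of examples with $y\langle\mathbf w,\mathbf x\rangle\le0$, and $\mathrm{err}_{\mathcal D}(\mathbf w)$ for the probability of this event under a distribution $\mathcal D$. Throughout, $\delta\in(0,1)$ is fixed and $T$ is odd, so that votes are never tied.

A vote of $T$ samples misclassifies an example of margin $u$ with probability
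$$\ell_T(u)=2^{-T}\sum_{t<T/2}\binom Tt(1+u)^t(1-u)^{T-t}.$$
This function is decreasing and $\ell_T(0)=1/2$. By Hoeffding's inequality, $\ell_T(u)\le e^{-Tu^2/2}$ for $u\ge0$. For $\|\mathbf w\|_1=1$ put
$$\hat e_T(\mathbf w)=\frac1m\sum_{i=1}^m\ell_T(y_i\langle\mathbf w,\mathbf x_i\rangle),\qquad K(\mathbf w)=\ln(2N)+\sum_{j=1}^N|w_j|\ln|w_j|,$$
$$H_T(\mathbf w)=\frac{TK(\mathbf w)+\ln((m+1)/\delta)}m,\qquad B_T(\mathbf w)=2\,\mathrm{KL}^{-1}\big(\hat e_T(\mathbf w),H_T(\mathbf w)\big).$$
Here $\mathrm{KL}^{-1}(a,h)$ is the largest $b\in[0,1]$ with binary divergence $\mathrm{KL}(a\|b)\le h$. Note that $\ln2\le K(\mathbf w)\le\ln(2N)$.

**Theorem 2.1 (Shawe-Taylor & Hardoon, 2009, Corollary 2.6)** *With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every $\mathbf w$ with $\|\mathbf w\|_1=1$ satisfies $\mathrm{err}_{\mathcal D}(\mathbf w)\le B_T(\mathbf w)$.*

We study $B_T^*(S)=\min_{\|\mathbf w\|_1=1}B_T(\mathbf w)$, and need two elementary estimates:
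$$\tfrac23\min\{1,\hat e_T+H_T\}\le B_T\le\min\{2,\,4(\hat e_T+H_T)\},\tag{1}$$
$$\mathrm{err}_S\le2\hat e_T\le B_T.\tag{2}$$
The upper bound in (1) follows from $\mathrm{KL}(a\|b)\ge(b-a)^2/(2b)$ for $b\ge a$. The lower bound follows from $\mathrm{KL}^{-1}(a,h)\ge\max\{a,1-e^{-h}\}$. This last inequality and $\ell_T(0)=1/2$ give (2).

A *randomised fixed-parameter algorithm* for $k$-Clique decides with bounded error whether a graph $G$ has a $k$-clique, in time $f(k)\,\mathrm{poly}(|G|)$ for a computable $f$. Its nonexistence is the randomised form of $\mathrm{FPT}\ne\mathrm W[1]$. It follows from the randomised exponential time hypothesis (Chen et al., 2006).

### 2.1 SPARSE LOCAL DISTRIBUTIONS

The construction combines the hash trees of Merkle (1987), local distributions as in Sherali and Adams (1990), and lossless condensers (Ta-Shma et al., 2007). It uses one seed for each level, as does the generator of Nisan (1992). Related ideas are the use of dispersers to create gaps (Umans, 1999) and of cryptographic hash trees to tie local views together (Kalai & Paneth, 2016). We prove everything that we need.

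Fix a simple graph $G$ with vertex set $V=\{1,\dots,|V|\}$ and at least one edge. Fix also integers $k=2^d\ge2$ and $q\ge2$, and set
$$L=20k^3,\qquad M=\max\{|V|,\,101(Lq)^3\}.$$
Choose independent uniformly random functions $h_1,\dots,h_L:[M]^2\to[M]$. Call them *good* if, for every nonnegative measure $\mu$ on $[M]^2$ supported on at most $q$ points, there are maps $g_1,\dots,g_L:[M]\to[M]^2$ with
$$\sum_{s=1}^L\mu\{a:g_s(h_s(a))\ne a\}\le3\|\mu\|_1.$$
It is essential that $L$ does not depend on $q$.

**Proposition 2.2** *The functions are good with probability at least $0.99$.*

**Proof** Fix a set $U\subseteq[M]^2$ of size $n\le q$ and reveal the $Ln$ values $h_s(a)$, $a\in U$, one at a time. Call a value a repeat if the same function has already taken it. Given the past, this has probability at most $q/M$. The probability of at least $3n$ repeats is therefore at most
$$\binom{Ln}{3n}(q/M)^{3n}\le(Lq/M)^{3n}.$$
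There are at most $M^{2n}$ such sets, and $\sum_{n\ge1}((Lq)^3/M)^n\le0.01$. So with probability at least $0.99$ we have $\sum_s(|U|-|h_s(U)|)\le3|U|$ whenever $|U|\le q$.

Assume this, and list the support of $\mu$ as $a_1,\dots,a_n$, with masses $\mu_1\ge\dots\ge\mu_n$ and $\mu_{n+1}=0$. Let $g_s$ send each value to its first preimage in this list, and define it arbitrarily elsewhere. Let $c_j$ count the $s$ with $g_s(h_s(a_j))\ne a_j$. Taking $U=\{a_1,\dots,a_i\}$ shows that $\sum_{j\le i}c_j\le3i$. Hence
$$\sum_jc_j\mu_j=\sum_i(\mu_i-\mu_{i+1})\sum_{j\le i}c_j\le3\sum_j\mu_j.\qquad\square$$

Consider the complete binary tree with $k$ leaves. Leaves have height $0$, and an internal node $u$ has children $u0$ and $u1$. Given vertices of $G$ at the leaves and a seed sequence $\mathbf s\in[L]^d$, label each node $u$ of height $i\ge1$ by
$$a_u=h_{s_i}(a_{u0},a_{u1}).\tag{3}$$
The pair $(a_{u0},a_{u1})$ depends on the seeds only through $\mathbf s_{<i}=(s_1,\dots,s_{i-1})$.

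We describe such labellings using disjoint finite sets called *blocks*, whose elements we call *atoms*. In the following list $u$ ranges over internal nodes, $i$ is the height of $u$, and $\mathbf s$ ranges over $[L]^d$.

- $P(u,\mathbf s_{<i})$ is a copy of $[M]^2$. It records the labels $(a,b)$ of the children of $u$. Seed sequences with the same prefix share this block.
- $J(u,\mathbf s)$ is a copy of $[M]^3$. It records $(r,a,b)$, where $r$ is the root label. When $u$ is the root we keep only the triples with $r=h_{s_d}(a,b)$.
- $E(v,v',\mathbf s)$, for leaves $v<v'$, consists of the triples $(r,a,b)\in[M]^3$ for which $ab$ is an edge of $G$.
- $\Omega_0$ consists of a single atom, denoted $0$.

A *link* consists of two blocks $\Omega,\Omega'$ and maps $\pi,\pi'$ from them into a common set. There are four kinds.

1. $J(u,\mathbf s)$ and $P(u,\mathbf s_{<i})$ are linked, both maps returning $(a,b)$.
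2. If $u$ has a parent $u^+$, then $J(u,\mathbf s)$ and $J(u^+,\mathbf s)$ are linked. The first map returns $(r,h_{s_i}(a,b))$. The second returns $r$ and the label recorded for $u$.
3. $E(v,v',\mathbf s)$ is linked to $J(u,\mathbf s)$, where $u$ is the parent of $v$. The first map returns $(r,a)$, and the second returns $r$ and the label recorded for $v$. There is a corresponding link for $v'$, using $(r,b)$.
4. $\Omega_0$ is linked to every other block by constant maps.

A *$q$-sparse solution* assigns to each block a nonnegative measure supported on at most $q$ atoms, subject to two conditions. The block $\Omega_0$ has mass $1$, and on every link the two image measures differ by at most $1/L$ in 1-norm. In particular, every block has mass within $1/L$ of $1$.

**Proposition 2.3** *If $G$ has a $k$-clique, one can choose an atom from each block so that the two maps agree on every link. Conversely, if the hash functions are good and a $q$-sparse solution exists, then $G$ has a $k$-clique.*

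**Proof** For the first claim, put the clique at the leaves and read the atoms from (3).

For the converse we choose the seeds one level at a time. Suppose that $\mathbf s_{<i}$ has been chosen. This fixes the measures on the blocks $P(u,\mathbf s_{<i})$ of height $i$, each of mass at most $4/3$. Apply goodness to each measure and average over the seed. We obtain one seed $s_i$ and maps $g_u$ for which the masses $\epsilon_u$ of the sets
$$\{(a,b):g_u(h_{s_i}(a,b))\ne(a,b)\}$$
have average at most $4/L$ over the nodes of height $i$. After all $d$ levels we have a sequence $\mathbf s$ with $\sum_u\epsilon_u\le4k/L$.

Decode each $r\in[M]$ from the root downwards by
$$\alpha_{\rm root}(r)=r,\qquad(\alpha_{u0}(r),\alpha_{u1}(r))=g_u(\alpha_u(r)).$$
Let $\beta_u$ be the mass of the atoms $(r,a,b)$ of $J(u,\mathbf s)$ with $(a,b)\ne(\alpha_{u0}(r),\alpha_{u1}(r))$. Such an atom satisfies
$$h_{s_i}(a,b)\ne\alpha_u(r)\qquad\text{or}\qquad g_u(h_{s_i}(a,b))\ne(a,b).$$
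The first alternative is impossible at the root. Elsewhere it has mass at most $\beta_{u^+}+1/L$, by link 2. The second has mass at most $\epsilon_u+1/L$, by link 1. Summing along the path from the root gives
$$\beta_u\le(4k+2d)/L\le6k/L.$$

Fix leaves $v<v'$, and let $Z$ be the set of $r$ for which $\alpha_v(r)\alpha_{v'}(r)$ is not an edge. An atom of $E(v,v',\mathbf s)$ with $r\in Z$ must have $a\ne\alpha_v(r)$ or $b\ne\alpha_{v'}(r)$. By link 3, these atoms have mass at most $2(6k+1)/L$.

A chain of $d$ links, each retaining $r$, joins this block to $J(\mathrm{root},\mathbf s)$. In the latter block the event $r\in Z$ therefore has mass at most $(12k+2+d)/L\le14k/L$. Summed over all pairs of leaves, this is at most $7k^3/L=0.35$, which is less than the mass of the block. Some $r$ therefore decodes to $k$ pairwise adjacent vertices. $\square$

### 2.2 BUILDING THE EXAMPLES

We take one feature for each atom, and let $N$ be the number of atoms. For a set $R$ of atoms write $\mathbf 1_R$ for its indicator vector and $\mathbf w(R)=\sum_{j\in R}w_j$. Our examples will force every accurate weight vector, whatever its signs and norm, to contain a sparse solution. They combine a small bias with sparse noise, in the manner of the dictatorship tests of Diakonikolas et al. (2011).

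Call a coordinate *heavy* if its absolute value is at least $2$, and *light* otherwise.

**Proposition 2.4** *Let $\mathbf v$ be a real vector, and let $R$ contain each index independently with probability $1/q$. Suppose that $\Pr(|\mathbf v(R)|\ge1)\le1/10$. Then $\mathbf v$ has fewer than $q$ heavy coordinates, and*
$$\Big|\sum_{j\ \rm light}v_j\Big|\le11q,\qquad\sum_{j\ \rm light}v_j^2\le200q.$$

**Proof** Suppose that some $q$ coordinates are heavy, and condition on the contribution $t$ of all the others. If $|t|\ge1$, then $|\mathbf v(R)|\ge1$ when none of the $q$ is selected. If $|t|<1$, the same holds when exactly one is selected. Each of these events has probability at least $1/4$, a contradiction.

Let $X$ be the contribution of the light coordinates and $\sigma^2$ its variance. Independently of $X$, no heavy coordinate is selected with probability at least $1/4$. Hence $\Pr(|X|<1)\ge0.6$. The centred summands of $X$ are bounded by $2$, so for $\sigma>0$ the Berry–Esseen inequality gives
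$$\Pr(|X|<1)\le\frac2{\sigma\sqrt{2\pi}}+\frac4\sigma\le\frac5\sigma.$$
Thus $\sigma\le10$. A median of $X$ lies in $(-1,1)$ and is within $\sigma$ of the mean, so $|\mathbb EX|\le11$. The claims follow since $\mathbb EX=q^{-1}\sum_{\rm light}v_j$ and $\sigma^2\ge(2q)^{-1}\sum_{\rm light}v_j^2$. $\square$

A *view* is a block together with a map defined on it. We take as views the two ends of every link, and every block with its identity map. The *fibres* of a view are the preimages of single values.

Let $F$ be the number of views, counted with multiplicity. It is at least the number of blocks and at least the number of links. It depends only on $k$, and $F=O(k^2L^d)=k^{O(\log k)}$. Set
$$W=500Lq,\qquad\kappa=\frac1{20q^3},\qquad\varepsilon=\frac\kappa{20F}.$$
The distribution $\mathcal D$ draws a uniform label $y$ and sets
$$\mathbf x=\frac y2\Big(\frac{\mathbf e_0}W+\boldsymbol\zeta\Big)\in[-1,1]^N,$$
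where $\mathbf e_0$ is the unit vector of the atom $0$. The vector $\boldsymbol\zeta$ is independent of $y$ and comes from one of three tests.

- **Sparsity**, with probability $\kappa$. Choose a uniform view and select each fibre independently with probability $1/q$. Let $R$ be the union of the selected fibres, and take $\boldsymbol\zeta=\pm\mathbf 1_R$ with a uniform sign.
- **Positivity**, with probability $(1-\kappa)/2$. Choose a uniform view and a uniform $n\in[q]$. Independently select each fibre with probability $1/q$ and each atom of the block with probability $1/n$. Take $\boldsymbol\zeta=\mathbf 1_R$, where $R$ consists of the selected atoms in selected fibres.
- **Consistency**, with probability $(1-\kappa)/2$. Choose a uniform link and independent uniform signs $\sigma_c$, one for each value $c$. Take $\boldsymbol\zeta=\sum_c\sigma_c(\mathbf 1_{\pi^{-1}(c)}-\mathbf 1_{\pi'^{-1}(c)})$.

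**Proposition 2.5** *If some $\mathbf w\in\mathbb R^N$ has $\mathrm{err}_{\mathcal D}(\mathbf w)<\varepsilon$, then a $q$-sparse solution exists.*

**Proof** In the consistency test $\boldsymbol\zeta$ is symmetric, so $w_0\le0$ would give error at least $(1-\kappa)/4>\varepsilon$. We may therefore scale $\mathbf w$ so that $w_0=W$. An error now occurs exactly when $\langle\mathbf w,\boldsymbol\zeta\rangle\le-1$. Conditioning on the test and on its view or link gives three facts.

- (a) For each view, the sparsity test has $\Pr(|\mathbf w(R)|\ge1)<1/10$.
- (b) For each view, the positivity test has $\Pr(\mathbf w(R)\le-1)<\kappa/5=1/(100q^3)$.
- (c) For each link and each value $c$, we have $|\mathbf w(\pi^{-1}(c))-\mathbf w(\pi'^{-1}(c))|<1$.

To see (c), suppose that it fails at $c$. The term of $c$ is then at most $-1$ with probability $1/2$. Independently, the other terms have a nonpositive sum with probability at least $1/2$. The conditional error would be at least $1/4$, whereas it is less than $\kappa/5$.

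By (a), Proposition 2.4 applies to the weights of the atoms in each block, and also to the total weights of the fibres in each view.

*Heavy atoms are positive.* Suppose that $w_j\le-2$. Take the identity view of its block and $n=1$, so that $R$ is distributed as in the sparsity test. Applying (a) on the event $j\notin R$ gives $\Pr(\mathbf w(R\setminus\{j\})<1)\ge0.8$. The positivity test on this view then fails with probability at least $0.8/q^2$, contradicting (b).

*Light atoms contribute little to the relevant fibres.* Fix a view. Let $Y$ be the set of values whose fibre has heavy total weight or contains a heavy atom, so that $|Y|<2q$. Let $\nu(c)$ be the total weight of the light atoms in the fibre of $c$. We claim that
$$\sum_{c\in Y}|\nu(c)|\le228q.\tag{4}$$
The fibres outside $Y$ are the light fibres, with fewer than $q$ of them removed. Hence
$$|\nu(c)|<2\ \ (c\notin Y),\qquad\Big|\sum_{c\notin Y}\nu(c)\Big|\le13q,\qquad\sum_{c\notin Y}\nu(c)^2\le200q.\tag{5}$$
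Let $X$ be their contribution to $\mathbf w(R)$ in the positivity test. Given any $n$, its mean is at most $13$ and its variance is at most
$$\frac1q\Big(\sum_{c\notin Y}\nu(c)^2+\sum_{j\ \rm light}w_j^2\Big)\le400,$$
where the second sum is over the block. By Cantelli's inequality, $\Pr(X\le33\mid n)\ge1/2$.

Now fix $c\in Y$, and let $b_c<q$ be the number of heavy atoms in its fibre. With probability $1/q$ the test chooses $n=b_c+1$. Given this, the following four events are independent.

- The only selected fibre in $Y$ is that of $c$. This has probability at least $q^{-1}(1-1/q)^{2q}\ge1/(16q)$.
- No heavy atom of this fibre is selected. This has probability $(1-1/n)^{n-1}\ge1/e$.
- The selected light atoms of this fibre have total weight at most $\nu(c)/n$. This has probability at least $1/n\ge1/q$, because in a uniform colouring of these atoms with $n$ colours some colour has at most the average weight.
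- $X\le33$. This has probability at least $1/2$.

Thus $\mathbf w(R)\le\nu(c)/(b_c+1)+33$ with probability at least $1/(32eq^3)>1/(100q^3)$. By (b), we must have $\nu(c)>-34(b_c+1)$.

Since $\sum_{c\in Y}(b_c+1)\le3q$, the negative parts of $\nu$ on $Y$ sum to at most $102q$. Proposition 2.4 and (5) give $\sum_{c\in Y}\nu(c)\le24q$. Together these prove (4).

*The solution.* Give each heavy atom $j$ the mass $w_j/W$, and give light atoms mass zero. These measures are nonnegative, each has fewer than $q$ atoms in its support, and $\Omega_0$ has mass $1$.

Consider a link whose ends have the sets $Y$ and $Y'$. Both image measures vanish outside $Y\cup Y'$. By (c), (4) and the first part of (5), their distance in 1-norm is at most
$$\frac{4q+2(228q+4q)}W\le\frac1L.\qquad\square$$

### 2.3 THE LOWER BOUND

The preceding propositions give a gap that is linear in the inverse margin.

**Theorem 2.6** *For $k=2^d\ge2$ there is a computable $A=A(k)=k^{O(\log k)}$ with the following property. Given $G$, $k$ and an integer $1/\gamma\ge A$, a randomised algorithm constructs a number $\varepsilon\ge\gamma^3$ and a sampler for a distribution $\mathcal D$ on $[-1,1]^N\times\{-1,+1\}$. The construction time, the sampling time and $N$ are bounded by a fixed polynomial in $|V|$ and $1/\gamma$. Moreover:*

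1. *If $G$ has a $k$-clique, some $\mathbf w^*$ with $\|\mathbf w^*\|_1=1$ satisfies $\Pr_{\mathcal D}(y\langle\mathbf w^*,\mathbf x\rangle<\gamma)\le A\gamma\varepsilon$.*
2. *Otherwise, with probability at least $0.99$, every $\mathbf w\in\mathbb R^N$ satisfies $\mathrm{err}_{\mathcal D}(\mathbf w)\ge\varepsilon$.*

**Proof** Take $A=40000LF^2$ and $q=\lfloor1/(1000LF\gamma)\rfloor$. Then $q\ge1/(2000LF\gamma)\ge2$ and $\varepsilon=1/(400Fq^3)\ge\gamma^3$. The size bounds hold because $L,F,q\le1/\gamma$ and $N\le FM^3$. Part 2 follows from Propositions 2.2, 2.3 and 2.5.

For part 1, let $\mathbf w^*$ be uniform on the atoms chosen in Proposition 2.3. There are at most $F$ of them. The inner product $\langle\mathbf w^*,\boldsymbol\zeta\rangle$ is zero in the consistency test and nonnegative in the positivity test. In the sparsity test it is zero unless the fibre of the block's chosen atom is selected. The margin is therefore at least $1/(2WF)\ge\gamma$, except with probability at most
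$$\kappa/q=20F\varepsilon/q\le A\gamma\varepsilon.\qquad\square$$

We can now apply this to the PAC-Bayes bound. Below, $|S|$ is the length of the encoding of a sample with rational features.

**Theorem 2.7** *Let $r$ be a computable function with positive integer values. Suppose that a randomised algorithm, given $S$ and an odd $T\ge7$, returns with probability at least $2/3$ a vector $\mathbf w$ such that*
$$\mathrm{err}_S(\mathbf w)\le r(T)\,B_T^*(S).\tag{6}$$

1. *If it runs in time $f(T)\,\mathrm{poly}(|S|)$ for a computable $f$, and $\liminf r(T)/\sqrt{T/\ln T}=0$ along odd $T$, then $k$-Clique has a randomised fixed-parameter algorithm.*
2. *If it runs in time $\mathrm{poly}(|S|,T)$, and $r(T)=O(T^{1/2-\eta})$ for some $\eta>0$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$.*

*Both conclusions apply to any algorithm that returns $\mathbf w$ and $T'$ with $B_{T'}(\mathbf w)\le r(T)B_T^*(S)$.*

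**Proof** The last assertion follows from (2).

Given an instance of $k$-Clique, add vertices adjacent to all others, increasing $k$ accordingly, until $k$ is a power of two. Search for the first odd $T\ge7$ with
$$5000\,A\,r(T)<\sqrt{T/\ln T}.$$
Choose an integer $1/\gamma$ such that $4\sqrt{(\ln T)/T}\le\gamma\le5\sqrt{(\ln T)/T}$. Then $r(T)A\gamma<1/1000$, so Theorem 2.6 applies. We also have
$$\ell_T(\gamma)\le T^{-8}\le\gamma^4\le\gamma\varepsilon.$$

Draw $S\sim\mathcal D^m$, where $m=\mathrm{poly}(N,T)$ is large enough for two properties. First, $H_T(\mathbf w)\le\gamma\varepsilon$ for every $\mathbf w$ of unit 1-norm. Second, with probability at least $0.99$, all linear classifiers have $|\mathrm{err}_S-\mathrm{err}_{\mathcal D}|\le\varepsilon/2$. Since the VC dimension is $N$, a sample of size $O(N/\varepsilon^2)$ suffices for the latter (Anthony & Bartlett, 1999). Run the algorithm on $S$, and accept if its output has training error less than $\varepsilon/2$.

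If there is no clique, we accept with probability at most $0.02$. If there is a clique, Markov's inequality shows that, with probability at least $0.99$, the vector $\mathbf w^*$ has margin below $\gamma$ on at most a fraction $100A\gamma\varepsilon$ of $S$. By (1),
$$B_T^*(S)\le4(100A+2)\gamma\varepsilon\le408A\gamma\varepsilon.$$
The right side of (6) is then less than $\varepsilon/2$, so we accept with probability at least $0.66$.

In case 1, $T$ is a computable function of $k$, and the procedure is a fixed-parameter algorithm. In case 2, $T=A^{O(1/\eta)}=k^{O(\log k)}$. The procedure then decides the NP-complete Clique problem in time $|V|^{O(\log|V|)}$. $\square$

The same reduction applies to margin errors. Write
$$\mathrm{OPT}_\gamma=\min_{\|\mathbf w\|_1\le1}\Pr_{\mathcal D}(y\langle\mathbf w,\mathbf x\rangle<\gamma).$$
For margins $u\in[-1,1]$, the hinge loss $(1-u/\gamma)_+$ lies between $I[u\le0]$ and $(1+1/\gamma)I[u<\gamma]$. Minimising it over the 1-norm ball gives error $(1+1/\gamma)\mathrm{OPT}_\gamma+\gamma^4$ in time $\mathrm{poly}(N,1/\gamma)$.

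**Corollary 2.8** *Let $r$ be computable with positive integer values. Suppose that a learner receives an integer $1/\gamma$ and examples from any distribution on $[-1,1]^N\times\{-1,+1\}$. Suppose that with probability at least $2/3$ it returns $\mathbf w\in\mathbb R^N$ with*
$$\mathrm{err}_{\mathcal D}(\mathbf w)\le r(\gamma)\,\mathrm{OPT}_\gamma+\gamma^4.$$

1. *If it runs in time $f(\gamma)\,\mathrm{poly}(N)$ for a computable $f$, and $r(\gamma)=o(1/\gamma)$, then $k$-Clique has a randomised fixed-parameter algorithm.*
2. *If it runs in time $\mathrm{poly}(N,1/\gamma)$, and $r(\gamma)=O(\gamma^{\eta-1})$ for some $\eta>0$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$.*

**Proof** Choose the least integer $1/\gamma$ with $r(\gamma)A\gamma\le1/4$, and run the learner on the distribution of Theorem 2.6. If there is a clique, it returns error at most $\varepsilon/4+\gamma^4\le\varepsilon/2$ with probability at least $2/3$. If there is none, then with probability at least $0.99$ every classifier has error at least $\varepsilon$. A further $O(1/\varepsilon)$ examples distinguish these cases. The running times follow as in Theorem 2.7. $\square$

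## 3 ALGORITHMICS

We now show that the order $\sqrt{T/\ln T}$ is attained. There are two sources of nonconvexity. One is the loss $\ell_T$. The other is the term $|w_j|\ln|w_j|$, which is not convex across $w_j=0$. We handle the first by a tangent line, and the second by splitting the weights and rescaling. The two steps affect different terms of the bound, so their costs do not multiply.

Write $T=2n+1\ge7$. Differentiating the binomial tail gives
$$\ell_T'(u)=-c_T(1-u^2)^n,\qquad c_T=\frac T{2^T}\binom{2n}n.$$
We have $c_T>1$ and $c_T\sim\sqrt{T/(2\pi)}$. The slope therefore equals $-1$ at
$$\gamma_T=\big(1-c_T^{-1/n}\big)^{1/2}\sim\sqrt{(\ln T)/T}.$$
Define
$$\varphi(u)=\begin{cases}\ell_T(u),&\gamma_T\le u\le1,\\ \ell_T(\gamma_T)+\gamma_T-u,&-1\le u<\gamma_T.\end{cases}$$

**Proposition 3.1** *The function $\varphi$ is convex, and $\gamma_T\ell_T\le\varphi\le5\ell_T$ on $[-1,1]$.*

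**Proof** The function $\ell_T$ is convex on $[0,1]$ and $\varphi$ continues it along a tangent, so $\varphi$ is convex. The inequalities are immediate on $[\gamma_T,1]$. On $[-1,0]$ they follow from $1/2\le\ell_T\le1$ and $\gamma_T\le\varphi\le5/2$. On $[0,\gamma_T]$ the function $\ell_T$ lies between its tangent and its chord, which gives
$$\varphi(u)\le\ell_T(u)\le\ell_T(\gamma_T)+\frac{\gamma_T-u}{2\gamma_T}\le\frac{\varphi(u)}{\gamma_T}.\qquad\square$$

For a probability vector $\mathbf p=(\mathbf p^+,\mathbf p^-)$ on the $2N$ signed features, put $\mathcal K(\mathbf p)=\sum_ap_a\ln(2Np_a)$ and
$$\mathcal J(\mathbf p)=\frac1m\sum_{i=1}^m\varphi\big(y_i\langle\mathbf p^+-\mathbf p^-,\mathbf x_i\rangle\big)+\frac{T(\mathcal K(\mathbf p)+1)+\ln((m+1)/\delta)}m.$$

**Algorithm** *Tangent Maximum Entropy Classification*

Input: a sample $S$ and an odd $T\ge7$.

Output: weights $\hat{\mathbf w}$ with $\|\hat{\mathbf w}\|_1=1$.

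1. Find $\mathbf p$ minimising $\mathcal J$ to additive accuracy $1/m$.
2. Set $\mathbf v=\mathbf p^+-\mathbf p^-$ and $\lambda=\|\mathbf v\|_1$.
3. Return $\mathbf v/\lambda$ if $\lambda>0$, and any coordinate vector otherwise.

**Theorem 3.2** *For every sample $S$ and odd $T\ge7$, the algorithm runs in time $\mathrm{poly}(|S|,T)$ and*
$$B_T(\hat{\mathbf w})\le\frac{120}{\gamma_T}B_T^*(S)=O\big(\sqrt{T/\ln T}\big)\,B_T^*(S).$$

**Proof** The function $\mathcal J$ is convex and polynomially bounded on the simplex, and it can be evaluated efficiently to any precision. Step 1 therefore takes polynomial time by the ellipsoid method (Grötschel et al., 1988).

Let $\mathbf w$ attain $B_T^*(S)$, and write $\Gamma=\hat e_T(\mathbf w)+H_T(\mathbf w)$. The positive and negative parts of $\mathbf w$ form a probability vector with $\mathcal K=K(\mathbf w)\ge\ln2$. By Proposition 3.1, this vector has objective at most $5\Gamma$. Since $\mathcal J\ge1/m$ everywhere, the vector found in step 1 satisfies $\mathcal J(\mathbf p)\le10\Gamma$.

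If $\lambda<\gamma_T/2$, all the margins of $\mathbf v$ are below $\gamma_T/2$. Then $\mathcal J(\mathbf p)\ge\gamma_T/2$, and so $B_T(\hat{\mathbf w})\le2\le4\mathcal J(\mathbf p)/\gamma_T$.

Suppose instead that $\lambda\ge\gamma_T/2$. For $|u|\le\lambda$, considering the two signs of $u$ gives
$$\ell_T(u/\lambda)\le2\ell_T(u)\le2\varphi(u)/\gamma_T.$$
The distribution that $\hat{\mathbf w}$ defines on the signed features is at most $\mathbf p/\lambda$ in every coordinate. Using $-t\ln t\le1/e$ twice, we obtain
$$K(\hat{\mathbf w})\le\ln\frac1\lambda+\frac1\lambda\sum_ap_a\max\{0,\ln(2Np_a)\}\le\frac{\mathcal K(\mathbf p)+2/e}\lambda.$$
Hence $\hat e_T(\hat{\mathbf w})+H_T(\hat{\mathbf w})\le2\mathcal J(\mathbf p)/\gamma_T$, and (1) gives $B_T(\hat{\mathbf w})\le8\mathcal J(\mathbf p)/\gamma_T$.

In both cases, by (1),
$$B_T(\hat{\mathbf w})\le\min\Big\{2,\frac{80\Gamma}{\gamma_T}\Big\}\le\frac{80}{\gamma_T}\min\{1,\Gamma\}\le\frac{120}{\gamma_T}B_T(\mathbf w).\qquad\square$$

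### 3.1 THE ORIGINAL PROGRAMME

Shawe-Taylor and Hardoon (2009) minimise $\sum_j|w_j|\ln|w_j|-C\rho+D\sum_i\xi_i$, subject to $y_i\langle\mathbf w,\mathbf x_i\rangle\ge\rho-\xi_i$, $\xi_i\ge0$ and $\|\mathbf w\|_1\le1$. For this programme a loss of order $\sqrt{T/\ln T}$ can be seen without any complexity assumption, using an example of the kind in Ben-David et al. (2012).

Take $N=1$ and a rational $\gamma<1/2$. Let $y_ix_i=-1$ on a fraction $2\gamma$ of the sample, and $y_ix_i=\gamma$ on the rest. Let $C>0$ and $D\ge C/m$, the latter being necessary for the programme to be bounded.

For fixed $w$, the largest value of $\rho-(D/C)\sum_i\xi_i$ lies between the minimum margin and the mean margin. If $w>0$, its mean margin is $-(\gamma+2\gamma^2)w$, whereas the minimum margin of $-w$ is $-\gamma w$. So $-w$ is strictly better. A small negative $w$ also beats zero, since $|w|\ln|w|+C\gamma|w|<0$.

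Every optimum therefore has training error $1-2\gamma$, whatever the values of $C$ and $D$. Yet for $\gamma$ between $\sqrt{(\ln T)/T}$ and twice this value, and for large $m$, inequality (1) gives $B_T(1)=O(\gamma)$.

## 4 CONCLUSIONS

Assuming that $k$-Clique has no randomised fixed-parameter algorithm, the maximum entropy PAC-Bayes bound can be efficiently minimised to within a factor of order $\sqrt{T/\ln T}$, and to no smaller computable order. Increasing $T$ brings the empirical term closer to the classification error, and this factor is the computational price. Under the same assumption, the hinge loss achieves the best order of approximation for proper learning with a 1-norm margin.

Three questions remain open here. Our instances have error rates that are polynomially small in $\gamma$, and we have not determined the best factor at constant error rates. Their optimal weights need not have high entropy, so a promise of nearly maximal entropy might make the problem easier. Finally, the lower bound does not cover learners that return a nonlinear classifier.
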